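# A short convergence proof for an inertial method for the split equality problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Wang, Shi and Guo for their self-adaptive inertial method for the consistent split equality problem in $p$-uniformly convex and uniformly smooth Banach spaces. The residual is estimated directly from the variational inequality of one projection, so the usual sufficient-decrease argument is not needed. A single weak cluster point then gives norm convergence of the whole sequence. The proof covers all bounded inertial parameters and all step sizes that are bounded away from zero and do not exceed the self-adaptive threshold, including the threshold itself. As in the original proof, the recursion starts at index zero.

**Keywords:** split equality problem; inertial technique; hybrid projection method; Bregman distance; strong convergence

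**Mathematics Subject Classification:** 47H09, 47J25

## 1. Introduction

Let $E_1$, $E_2$, $E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty, closed and convex, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP), introduced in Hilbert spaces by Moudafi [14], asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem (SFP) of Censor and Elfving [4]. With $S=C\times Q$ and $G(x,y)=Ax-By$, the solution set of (1.1) is $\Gamma=S\cap\ker G$.

Haugazeau [9] obtained strongly convergent methods by projecting the initial point, at each step, onto the intersection of two half-spaces containing the solution set. His construction was developed in [1, 15, 19] in Hilbert spaces, and by Combettes [6] and Bauschke and Combettes [2] in Banach spaces. Dong et al. [8] combined it with the inertial technique, which goes back to Polyak [16]. For the SFP, Schöpfer et al. [17] gave a Bregman projection method in Banach spaces, López et al. [11] proposed step sizes that require no operator norm, and Shehu et al. [18] studied a self-adaptive inertial projection method in Banach spaces.

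For the SEP, Wang, Shi and Guo [20] proposed the following iteration, written in the notation of Section 2:

$$\begin{cases}
u_n=J^{-1}\big(Jw_n+\alpha_n(Jw_n-Jw_{n-1})\big),\\
y_n=J^{-1}(Ju_n-\rho_ng_n),\qquad g_n\in G^*J_p^{E_3}(Gu_n),\\
z_n=\Pi_Sy_n,\\
D_n=\{x:\Delta_p(x,z_n)\le\Delta_p(x,u_n)\},\\
W_n=\{x:\langle Jw_0-Jw_n,\,w_n-x\rangle\ge0\},\\
w_{n+1}=\Pi_{D_n\cap W_n}w_0,\qquad n\ge0.
\end{cases} \tag{1.2}$$

They assume that the spaces are $p$-uniformly convex and uniformly smooth, that $\Gamma\ne\emptyset$, that $\{\alpha_n\}$ is bounded, and that for a fixed $\epsilon>0$

$$\epsilon<\rho_n^{q-1}<\frac{q\|Gu_n\|^p}{c_q\|g_n\|^q}-\epsilon. \tag{1.3}$$

Their main result [20, Theorem 3.5] is that $w_n\to\Pi_\Gamma w_0$ in norm.

General principles for Haugazeau's construction, such as that of Combettes and Nguyen [7, Proposition 2.5], reduce convergence to showing that all weak cluster points are solutions. That verification has to be made for each algorithm. In [20] it rests on the sufficient-decrease estimate

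$$\rho_n\Big(\|Gu_n\|^p-\frac{c_q}{q}\rho_n^{q-1}\|g_n\|^q\Big)\le\Delta_p(v,u_n)-\Delta_p(v,z_n),\qquad v\in\Gamma. \tag{1.4}$$

One shows in turn that the right side, the bracket, $g_n$ and $Gu_n$ tend to zero, using both margins in (1.3). One then identifies every weak cluster point, deduces weak convergence, and upgrades it to strong convergence. The shortest comparable argument we know is that of Zhou, Tan and Li [22, Theorem 3.1], for a related method in Hilbert spaces. It also uses sufficient decrease, and it cites a lemma of Martinez-Yanes and Xu [13] for the last stage.

Our proof does without (1.4) and the chain of limits drawn from it. They are replaced by one inequality, (3.6) below, which comes straight from the definition of $z_n$. The inequality that shows boundedness of the iterates also gives their norm convergence, so no separate weak-to-strong lemma is required. Only standard facts about duality mappings and Bregman projections are quoted.

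Section 2 states these facts, and Section 3 contains the proof. Section 4 recovers the applications in [20]. Section 5 gives two examples, on the step size and on the initialization.

## 2. Preliminaries

Let $1<q\le2\le p<\infty$ with $\frac1p+\frac1q=1$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The duality mapping of a real Banach space $X$ is

$$J_p^X(x)=\{\xi\in X^*:\langle\xi,x\rangle=\|x\|^p,\ \|\xi\|=\|x\|^{p-1}\}.$$

In this section $E$ is a $p$-uniformly convex and uniformly smooth real Banach space. That is, its modulus of convexity at $t$ is at least a positive multiple of $t^p$, and its modulus of smoothness is $o(t)$ as $t\to0$. Then $E$ is reflexive and $E^*$ is $q$-uniformly smooth. Moreover, $J:=J_p^E$ is a single-valued bijection onto $E^*$, is uniformly continuous on bounded sets, and has inverse $J_q^{E^*}$ (see [5, 10]).

**Definition 2.1.** The Bregman distance on $E$ is

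$$\Delta_p(x,y)=\frac{\|x\|^p}{p}-\frac{\|y\|^p}{p}-\langle Jy,x-y\rangle=\frac{\|x\|^p}{p}+\frac{\|y\|^p}{q}-\langle Jy,x\rangle.$$

As a function of $x$ it is convex and continuous, hence weakly lower semicontinuous. Expanding the definition gives

$$\Delta_p(x,z)=\Delta_p(x,y)+\Delta_p(y,z)+\langle Jy-Jz,x-y\rangle. \tag{2.1}$$

**Lemma 2.2** (Xu [21]). *There are constants $\tau,c_q>0$ such that $\Delta_p(x,y)\ge\tau\|x-y\|^p$ for all $x,y\in E$, and*

$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+c_q\|\eta\|^q\qquad\text{for all }\xi,\eta\in E^*.$$

This $c_q$ is the constant in (1.3). Taking $\xi=Jx$ and $\eta=Jx-Jy$ and dividing by $q$, we can write the two inequalities together as

$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\frac{c_q}{q}\|Jx-Jy\|^q. \tag{2.2}$$

Let $K\subset E$ be nonempty, closed and convex. For $y\in E$, the function $\Delta_p(\cdot,y)$ has a unique minimizer $\Pi_Ky$ on $K$, called the Bregman projection. It satisfies (see [17])

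$$\langle Jy-J\Pi_Ky,\ \Pi_Ky-x\rangle\ge0\qquad\text{for all }x\in K. \tag{2.3}$$

By (2.1), this implies

$$\Delta_p(x,\Pi_Ky)\le\Delta_p(x,y)\qquad\text{for all }x\in K. \tag{2.4}$$

## 3. Main results

We keep the data of (1.1) and assume the following:

- $E=E_1\times E_2$ carries a $p$-uniformly convex and uniformly smooth product norm;
- $E_3$ is any real Banach space;
- $\Gamma=S\cap\ker G$ is nonempty.

The first assumption is implicit in [20], where the product norm is not named. If $E_1$ and $E_2$ have the two properties, one may take $\|(x,y)\|=(\|x\|^p+\|y\|^p)^{1/p}$.

**Algorithm 3.1.** Choose $w_{-1},w_0\in E$ and a bounded sequence $\{\alpha_n\}\subset\mathbb R$. Run (1.2) for $n\ge0$ with step sizes satisfying

$$\inf_n\rho_n>0,\qquad c_q\rho_n^{q-1}\|g_n\|^q\le q\|Gu_n\|^p. \tag{3.1}$$

Rule (1.3) implies (3.1). If $g_n=0$, the quotient in (1.3) is undefined, but $\rho_n$ then has no effect and may be taken to be $1$.

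The set $\Gamma$ is closed and convex, so we may put

$$v=\Pi_\Gamma w_0,\qquad h(x)=\Delta_p(x,w_0).$$

Since $Gv=0$, the definition of $g_n$ gives

$$\langle g_n,u_n-v\rangle=\|Gu_n\|^p,\qquad\|g_n\|\le\|G\|\,\|Gu_n\|^{p-1}. \tag{3.2}$$

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $v\in D_n\cap W_n$ for all $n\ge0$.*

*Proof.* Each of $D_n$ and $W_n$ is given by a continuous affine inequality, so both are closed and convex. We have $v\in W_0=E$. Suppose that the iterates up to $w_n$ are defined and that $v\in W_n$. By (2.1), and then by (2.2), (3.2) and (3.1),

$$\begin{aligned}
\Delta_p(v,y_n)-\Delta_p(v,u_n)&=\Delta_p(u_n,y_n)-\rho_n\langle g_n,u_n-v\rangle\\
&\le\frac{c_q}{q}\rho_n^q\|g_n\|^q-\rho_n\|Gu_n\|^p\le0.
\end{aligned} \tag{3.3}$$

As $\Delta_p(v,z_n)\le\Delta_p(v,y_n)$ by (2.4), we get $v\in D_n$. Hence $w_{n+1}$ exists, and (2.3) with $K=D_n\cap W_n$ and $y=w_0$ says that $v\in W_{n+1}$. □

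By (2.1) with $y=w_n$ and $z=w_0$, together with (2.2),

$$\tau\|x-w_n\|^p\le h(x)-h(w_n)\qquad\text{for all }x\in W_n. \tag{3.4}$$

**Lemma 3.3.** *The sequences generated by Algorithm 3.1 satisfy:*

*(i) $\{w_n\}$ is bounded, $h(w_n)$ has a finite limit $\ell$, and $w_{n+1}-w_n\to0$;*

*(ii) $w_{n+1}-u_n\to0$ and $w_{n+1}-z_n\to0$;*

*(iii) $Gu_n\to0$.*

*Proof.* (i) Since $h\ge0$, (3.4) with $x=v$ shows that $\{w_n\}$ is bounded and $h(w_n)\le h(v)$. With $x=w_{n+1}$ it shows that $h(w_n)$ is nondecreasing, hence convergent, and then that $w_{n+1}-w_n\to0$.

(ii) By (i) and the uniform continuity of $J$ on bounded sets, $d_n:=Jw_{n+1}-Jw_n\to0$. Since $w_{n+1}\in D_n$ and $Jw_{n+1}-Ju_n=d_n-\alpha_nd_{n-1}$, the upper bound in (2.2) gives

$$\Delta_p(w_{n+1},z_n)\le\Delta_p(w_{n+1},u_n)\le\frac{c_q}{q}\|d_n-\alpha_nd_{n-1}\|^q\to0. \tag{3.5}$$

The lower bound in (2.2) now yields both limits.

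(iii) For $z_n=\Pi_Sy_n$ and $v\in S$, inequality (2.3) reads $\langle Ju_n-\rho_ng_n-Jz_n,z_n-v\rangle\ge0$. Therefore

$$\|Gu_n\|^p=\langle g_n,u_n-v\rangle\le\langle g_n,u_n-z_n\rangle+\frac1{\rho_n}\langle Ju_n-Jz_n,z_n-v\rangle. \tag{3.6}$$

By (i) and (ii), $\{u_n\}$ and $\{z_n\}$ are bounded and $u_n-z_n\to0$, so $Ju_n-Jz_n\to0$ as well. The sequences $\{g_n\}$ and $\{1/\rho_n\}$ are bounded by (3.2) and (3.1). Thus the right side of (3.6) tends to zero. □

**Theorem 3.4.** *Under the assumptions of this section, the sequence $\{w_n\}$ of Algorithm 3.1 converges in norm to $\Pi_\Gamma w_0$.*

*Proof.* By boundedness and reflexivity, $w_{n_k+1}\rightharpoonup z$ along some subsequence. By Lemma 3.3(ii), also $z_{n_k}\rightharpoonup z$ and $u_{n_k}\rightharpoonup z$. The first limit gives $z\in S$, because $S$ is weakly closed. The second gives $Gz=0$, by Lemma 3.3(iii). So $z\in\Gamma$. Since $v$ minimizes $h$ on $\Gamma$ and $h$ is weakly lower semicontinuous, $h(v)\le h(z)\le\ell$. Now (3.4) with $x=v$ gives, along the whole sequence,

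$$\tau\|v-w_n\|^p\le h(v)-h(w_n)\le\ell-h(w_n)\to0.\qquad\square$$

**Remark 3.5.** We comment on the scope of the theorem and the sources of the argument.

(1) Theorem 3.4 contains [20, Theorem 3.5]. It does not need the upper margin in (1.3), the geometric assumptions on $E_3$, or initial points in $S$. The upper bound on $\rho_n$ is used only in (3.3), and the positive lower bound only to pass to the limit in (3.6).

(2) Step sizes satisfying (3.1) can always be chosen without knowing $\|G\|$. Fix $\sigma\in(0,1]$ and, when $g_n\neq0$, take $\rho_n^{q-1}=\sigma q\|Gu_n\|^p/(c_q\|g_n\|^q)$. By (3.2), this is at least $\sigma q/(c_q\|G\|^q)$.

(3) In [20] the two initial points are called $w_0,w_1$. However, the recursion is stated for $n\ge0$, and the induction there starts from $W_0=E$. We follow that recursion, whose initial data are $w_{-1},w_0$. If one instead prescribes $w_0,w_1$ and starts at $n=1$, our proof applies unchanged whenever $v\in W_1$, for instance when $w_1=w_0$. For an unrestricted $w_1$, that version is false (Example 5.2).

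(4) The induction in Lemma 3.2 and the proof of Lemma 3.3(i) are classical for Haugazeau's method [1, 2, 9]. Concluding from the convergence of the values $h(w_n)$ is the outer approximation viewpoint of Combettes [6]. The direct comparison of the extrapolated point with the next iterate appears, in Hilbert spaces, in Marques Alves et al. [12]. Testing (2.3) at a solution is a familiar device for projected gradient methods. The contribution here is the observation that, in the form (3.6), it replaces the entire sufficient-decrease stage, so that the four estimates (3.3)–(3.6) prove the theorem.

In Hilbert spaces, $p=q=2$, $J=I$, $c_2=1$, and $\Pi_K$ is the metric projection $P_K$. Theorem 3.4 then takes the following form.

**Corollary 3.6.** *Let $E_1,E_2,E_3$ be real Hilbert spaces, give $E$ the Hilbert product norm, and suppose that $\Gamma\ne\emptyset$. Let $\{\alpha_n\}$ be bounded, let $w_{-1},w_0\in E$, and for $n\ge0$ set*

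$$\begin{cases}
u_n=w_n+\alpha_n(w_n-w_{n-1}),\\
z_n=P_S(u_n-\rho_nG^*Gu_n),\\
D_n=\{x:\|x-z_n\|\le\|x-u_n\|\},\\
W_n=\{x:\langle w_0-w_n,w_n-x\rangle\ge0\},\\
w_{n+1}=P_{D_n\cap W_n}w_0.
\end{cases} \tag{3.7}$$

*If $\inf_n\rho_n>0$ and $\rho_n\|G^*Gu_n\|^2\le2\|Gu_n\|^2$ for all $n$, then $w_n\to P_\Gamma w_0$.*

## 4. Applications

The two applications in [20, Section 4] carry over to the larger range of step sizes. In this section the spaces are Hilbert spaces, and the parameters are as in Corollary 3.6.

### 4.1. Split equality fixed point problem

**Theorem 4.1.** *For $i=1,2$, let $U_i:E_i\to E_i$ be quasi-nonexpansive with fixed point set $F(U_i)$, and put $S=F(U_1)\times F(U_2)$. If $\Gamma=S\cap\ker G\neq\emptyset$, then the sequence $\{w_n\}$ of (3.7) converges strongly to $P_\Gamma w_0$.*

*Proof.* The fixed point set of a quasi-nonexpansive operator on a Hilbert space is closed and convex [3], so Corollary 3.6 applies. □

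### 4.2. Split equality variational inclusion problem

**Theorem 4.2.** *For $i=1,2$, let $M_i:E_i\to2^{E_i}$ be maximal monotone, and put $S=M_1^{-1}(0)\times M_2^{-1}(0)$. If $\Gamma=S\cap\ker G\neq\emptyset$, then the sequence $\{w_n\}$ of (3.7) converges strongly to $P_\Gamma w_0$.*

*Proof.* The zero set of a maximal monotone operator is closed and convex [3], so Corollary 3.6 applies. □

## 5. Examples

In both examples, $S=E=\mathbb R^2$ is Euclidean, $G(x,y)=x$ and $\alpha_n=0$. Thus $\Gamma=\{0\}\times\mathbb R$, and the upper bound in (3.1) is $\rho_n\le2$ whenever $Gu_n\neq0$.

**Example 5.1** (The threshold step size). For $\rho_n=2$, the point $z_n$ is the reflection of $u_n$ in $\Gamma$. Both sides of (1.4) vanish for every $u_n$, so that estimate says nothing about $Gu_n$. In contrast, (3.6) holds with equality and Theorem 3.4 applies.

No constant step $\rho>2$ works for all initial points. Indeed, $w_0=(1,0)$ gives $v=(0,0)$ and $w_1=(1-\rho/2,0)$, so $h(w_1)=\rho^2/8>1/2=h(v)$. By (3.4), $h(w_n)$ is nondecreasing as long as the iterates exist. Hence they cannot converge to $v$.

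**Example 5.2** (The initialization). Prescribe $w_0=(0,0)$ and $w_1=(1,0)$, and start at $n=1$ with $\rho_1=1$. This step satisfies (1.3) for $0<\epsilon<1$. Then $z_1=(0,0)$, and

$$D_1=\{(x,y):x\le\tfrac12\},\qquad W_1=\{(x,y):x\ge1\}.$$

These sets are disjoint, so $w_2$ does not exist. Some restriction on a prescribed $w_1$, such as that in Remark 3.5(3), is therefore necessary.

## 6. Conclusions

The theorem of Wang, Shi and Guo follows from four short estimates and one extraction of a weakly convergent subsequence. Neither sufficient decrease nor a separate weak-to-strong principle is needed. The same proof admits step sizes up to and including the self-adaptive threshold, provided they stay bounded away from zero, and it allows $E_3$ to be any real Banach space.

## References

1. H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.
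2. H. H. Bauschke, P. L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.*, **131** (2003), 3757–3766.
3. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
4. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
5. I. Cioranescu, *Geometry of Banach spaces, duality mappings and nonlinear problems*, Dordrecht: Kluwer, 1990.
6. P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM J. Control Optim.*, **38** (2000), 538–565.
7. P. L. Combettes, Q. V. Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn-Tucker set, arXiv:1505.00362.
8. Q. L. Dong, H. B. Yuan, Y. J. Cho, Th. M. Rassias, Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings, *Optim. Lett.*, **12** (2018), 87–102.
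9. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
10. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces II*, Berlin: Springer, 1979.
11. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
12. M. Marques Alves, J. E. Navarro Caballero, R. T. Marcavillaca, An inexact inertial projective splitting algorithm with strong convergence, arXiv:2507.05382.
13. C. Martinez-Yanes, H. K. Xu, Strong convergence of the CQ method for fixed point iteration processes, *Nonlinear Anal.*, **64** (2006), 2400–2411.
14. A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, *Nonlinear Anal.*, **79** (2013), 117–121.
15. K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372–379.
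16. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
17. F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, *Inverse Probl.*, **24** (2008), 055008.
18. Y. Shehu, P. T. Vuong, P. Cholamjiak, A self-adaptive projection method with an inertial technique for split feasibility problems in Banach spaces with applications to image restoration problems, *J. Fixed Point Theory Appl.*, **21** (2019), 50.
19. M. V. Solodov, B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, **87** (2000), 189–202.
20. M. Wang, L. Shi, C. Guo, An inertial iterative method for solving split equality problem in Banach spaces, *AIMS Math.*, **7** (2022), 17628–17646.
21. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
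22. Z. Zhou, B. Tan, S. Li, Several self-adaptive inertial projection algorithms for solving split variational inclusion problems, arXiv:2011.07937.
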